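# On semi-infinite linear inequality systems with additive feasible regions

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a closed, possibly infinite set $A$ of unit vectors in $\mathbb R^n$, consider the feasible regions $P(b)=\{x: a\cdot x\le b_a,\ a\in A\}$. We call $A$ additive if $P(b+c)$ is the closure of $P(b)+P(c)$ for all right-hand sides $b,c$ without strongly redundant constraints. This paper determines all closed additive systems in every dimension. They are assembled from three kinds of blocks: single circuits, planar systems, and convex cones with spikes. This also classifies the closed families of compact convex sets that have a full-dimensional member and are stable under positive homotheties, sums and non-empty intersections. Furthermore, for an irreducible closed system in dimension at least three, we find the smallest closed additive system containing it. With one explicit family of exceptions, it is obtained by adding all vectors of half-space depth at least two.

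*Keywords:* Linear inequality systems; Strong redundancy; Minkowski addition; H-convexity; Radon partitions

## 1. Introduction

A linear inequality system often has to be solved for many right-hand sides, and one would like to build new feasible regions from known ones. Let $A$ be a finite or infinite set of unit vectors in $\mathbb R^n$. We call $A$ a *system* and its elements *rows*. For $b:A\to\mathbb R$ put
$$P(b)=\{x\in\mathbb R^n:\ a\cdot x\le b_a\ \text{ for all } a\in A\}.$$
Following Derks [5], $b$ is *sharp* if no constraint is strongly redundant, that is, if each constraint holds with equality somewhere in $P(b)$.

A sum of sharp right-hand sides is sharp, and $P(b)+P(c)\subseteq P(b+c)$. Derks proposed to study a region by decomposing its right-hand side, and observed that this inclusion can be strict. Take the rows $(2,1,1)$ and $(1,2,1)$, with $x\ge0$. The sum of the regions for $(1,2)$ and $(2,1)$ obeys the new constraint $x_1+x_2+x_3\le 2$. In the plane no such loss occurs. We call $A$ *additive* if
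$$P(b+c)=\overline{P(b)+P(c)}\quad\text{for all sharp } b,c.$$
These are the systems for which the decomposition method is exact. The closure is superfluous if $A$ is finite or positively spans $\mathbb R^n$.

The property has been studied under several names. For finite systems it leads to the monotypic polytopes of McMullen, Schneider and Shephard [9], who gave criteria and treated special classes. Further criteria are due to Bui [2] and Stroiński [12], and a use in control theory is described in [8]. Boltyanski and Martini [1] studied it for general sets of normals, as the question of when sums of H-convex sets are H-convex. These works give tests for additivity. To our knowledge the closed systems that pass the tests have not been determined, and that is our main result (Theorem 3).

Section 2 recalls a test: a closed system is additive if and only if it contains the Radon vector of each of its mixed circuits. This is in substance the known criterion, and we prove the form we need. Section 3 states the classification. Finite systems need only simple and planar blocks. Infinite systems can also contain solid blocks, which consist of a convex cone and spikes of which no two are cut off by the same tangent hyperplane. Sections 4, 5 and 6 prove that nothing else occurs.

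Section 7 concerns the rows that must be added to make a system additive, and computes them for irreducible systems. As a special case, take a finite set of at least $d+3$ points in general position in $\mathbb R^d$, $d\ge2$. Its iterated Radon points are dense in its region of Tukey depth at least two. For $d=2$ this is due to Grüne and Kamali [7], and the finite planar point sets that generate no new crossings are listed in [6]. Section 8 applies the results to families of convex sets, and to systems with positive rows and $x\ge0$.

Two ideas are borrowed. The treatment of simple blocks in Section 3 is the least element argument for Leontief systems (cf. [4]). Lemma 10 is a version of a property of extremal rays of toric varieties (Reid [10], Casagrande [3]).

Throughout, $Ray(A)$ is the set of non-negative multiples of rows and $Cone(U)$ is the convex cone generated by $U$. Half-spaces are closed and have the origin on their boundary, unless they are called tangent to a compact set. A half-space *misses* the vectors it does not contain. In examples rows are not normalized.

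## 2. A criterion for additivity

A *combination* is a function $\lambda:A\to\mathbb R$ with finite support. Its *value* is $\pi(\lambda)=\sum\lambda_a a$, and $b\cdot\lambda=\sum\lambda_ab_a$. For $u\in Ray(A)$, let $[u]$ be the non-negative combination with value $u$ and at most one row in its support.

A *relation* is a combination with value $0$, and a *circuit* is a non-zero relation of minimal support. Every relation is a *conformal* sum of circuits, that is, a sum without cancellation. The supports of the positive and negative parts $q^+,q^-$ are the *sides* of $q$. A circuit is *mixed* if both sides are non-empty. The cones generated by its sides then meet in one ray, generated by the *Radon vector* $\pi(q^+)$. The same terms are used for other families of non-zero vectors. We call $A$ *Radon-closed* if the Radon vector of every mixed circuit lies in $Ray(A)$.

A relation is *reducing* if it has at most one negative coefficient. Its positive side is its *tail*, and the row with negative coefficient, if any, is its *head*. A non-zero reducing relation has at least two rows in its tail. Let $D$ be the convex cone generated by the reducing relations. A combination $\nu\ge0$ is a *lower bound* of $\lambda$ if $\lambda-\nu\in D$.

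If $b$ is sharp, then $b\cdot r\ge0$ for all $r\in D$. For a reducing relation this follows by evaluating at a feasible point where the constraint of the head is tight, or at any feasible point if there is no head.

**Lemma 1.** *Let $\lambda,\mu\ge0$, and let $\lambda-\mu$ be a conformal sum of relations $q_j$ with $\pi(q_j^+)\in Ray(A)$. Then $\lambda$ and $\mu$ have a common lower bound, whose rows lie in the cones generated by both supports.*

**Proof.** Take $\nu=\min(\lambda,\mu)+\sum_j[\pi(q_j^+)]$. Then $\lambda-\nu$ is the sum of the reducing relations $q_j^+-[\pi(q_j^+)]$, and similarly for $\mu-\nu$. □

In particular, if $A$ is Radon-closed and $U,W\subseteq A$ are finite, then
$$Cone(U)\cap Cone(W)\ \text{ is generated by rows.}\tag{1}$$

**Theorem 2.** *For a closed system $A$ the following are equivalent:*

a) *$A$ is additive;*

b) *$A$ is Radon-closed;*

c) *any two non-negative combinations with the same value have a common lower bound.*

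*For an arbitrary system, b) implies c), c) implies a), and a) implies that $\overline A$ is Radon-closed.*

**Proof.** It suffices to prove the last sentence. Lemma 1 shows that b) implies c).

Assume c). For sharp $b$ put $\phi_b(u)=\inf\{b\cdot\lambda:\lambda\ge0,\ \pi(\lambda)=u\}$. This is a proper sublinear function with domain $Cone(A)$, and its closure is the support function of $P(b)$ [11, Corollary 13.2.1]. If $\nu$ is a common lower bound of $\lambda$ and $\mu$, then $(b+c)\cdot\nu\le b\cdot\lambda+c\cdot\mu$. Hence $\phi_{b+c}\le\phi_b+\phi_c$, and the reverse inequality is trivial. Closure commutes with the addition of proper convex functions with the same domain [11, Theorem 9.3]. So the support functions add, which is a).

Assume a). Let a mixed circuit of $\overline A$ have sides $U,W$ and Radon vector $u$. Let $b$ and $c$ be the distance functions of $Cone(U)$ and $Cone(W)$. They are support functions of compact convex sets, so their restrictions to $A$ are sharp. By continuity, $u\cdot x\le0$ on $P(b)$ and on $P(c)$. If $u\notin Ray(\overline A)$, then $b+c$ has a positive minimum on $\overline A$. Then $P(b+c)$ contains a ball around the origin, which contradicts a). □

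## 3. Block decompositions

A *bundle* is a non-zero, non-negative combination. It is *single* if its support is one row, and *compound* otherwise. A *core* is a family of bundles $\sigma_j$ with disjoint supports, whose values are non-zero and lie on distinct rays. Its *members* are the rows in these supports. A relation $\sum c_j\pi(\sigma_j)=0$ among the values *expands* to the relation $\sum c_j\sigma_j$ of $A$. These expansions are the *relations of the core*.

There are three kinds of *blocks*.

1. A *simple block* is a reducing circuit. Its members are the rows of its tail, and its relations are its multiples.
2. A *planar block* is a core of at least five bundles whose values span a plane. No compound bundle may have its value in the cone generated by the other values.
3. A *solid block* is a core whose values span a subspace $L$ of dimension at least three, with the following property. There is a closed convex cone $K$, with interior points in $L$, such that each ray of $K$ contains the value of a single bundle, and $K$ is an intersection of half-spaces of $L$ each of which misses at most one value. We allow $K=L$. The values outside $K$ are the *spikes*.

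A *block decomposition* of $A$ is a finite collection of blocks with disjoint sets of members, whose relations together span all relations of $A$. A head may be any row outside its own tail, and a row need not be a member of any block. Thus every relation has the form
$$q=\sum_i t_ir_i+\sum_\beta q_\beta,\tag{2}$$
where the $r_i$ are the simple blocks and $q_\beta$ is a relation of the planar or solid block $\beta$.

**Theorem 3.** *A closed system is additive if and only if it has a block decomposition.*

For example, the rows of a box form $n$ simple blocks without heads. For $n\ge3$, the cone $K=\mathbb R^n_+$ with the spikes $-e^1,\dots,-e^n$ is a solid block. So is a circular cone with any set of spikes of which no tangent plane cuts off two. Given an additive system, one may also adjoin two rows in a new dimension whose sum is an old row. This adds a simple block.

**Proof of the 'if'-part.** First, every mixed circuit among the values of a planar or solid block has its Radon vector on the ray of a single bundle. In a planar block one side of the circuit is a single value, and this value lies in the cone of the others. In a solid block, a half-space that misses the Radon vector misses a value on each side of the circuit. So the Radon vector lies in $K$.

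Now let $\lambda,\mu\ge0$ have the same value, and write $\lambda-\mu$ in the form (2). Put
$$\lambda'=\lambda-\sum t_i^+r_i,\qquad \mu'=\mu-\sum t_i^-r_i,$$
so that $\lambda'-\mu'=\sum q_\beta$. At a row outside all tails we have $\lambda'\ge\lambda$ and $\mu'\ge\mu$. At a row in the tail of $r_i$ we have $\lambda'=\mu'$. There $\lambda'\ge\lambda$ if $t_i\le0$, and $\mu'\ge\mu$ if $t_i\ge0$. Hence $\lambda',\mu'\ge0$, and they are lower bounds of $\lambda$ and $\mu$.

Finally, $\sum q_\beta$ is a conformal sum of expanded circuits. By the first paragraph Lemma 1 applies to $\lambda'$ and $\mu'$. This proves c) of Theorem 2. □

The data of a decomposition can be prescribed freely. Start with symbols instead of rows. Choose finitely many blocks, with tails of at least two symbols, finitely many compound bundles and finitely many symbols outside the blocks. Then divide the free vector space on the symbols by the block relations.

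If some $t_i$ in (2) are positive, their tails contain at least two symbols that are not heads of these blocks, and the sum is positive there. The same holds with signs reversed. It follows that every non-zero sum (2) has two coefficients of the same sign. So the symbols become non-zero vectors on distinct rays, and the proof above shows that they form an additive system.

The converse part of Theorem 3 needs the following facts.

**Lemma 4.** *Let $A$ have a block decomposition.*

a) *The representation (2) is unique. A relation supported by the members of a planar or solid block is a relation of that block. A relation supported by the tails of the simple blocks without heads is a linear combination of these blocks.*

b) *The relations of a planar or solid block are spanned by mixed circuits of $A$.*

**Proof.** a) Suppose the sum (2) vanishes on the tails of all simple blocks that have a head. Let $I$ be the set of these blocks with $t_i\ne0$. Every row in a tail from $I$ must be the head of a block in $I$. Hence $2|I|\le|I|$, and $I$ is empty. The remaining summands have disjoint supports, and all three statements follow.

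b) By a), circuits among the values expand to circuits of $A$. So we may work with the values.

In the planar case consider any $k\ge5$ values, in cyclic order. Three consecutive values form a mixed circuit if the two angles between them have sum less than $180^\circ$. Since $k\ge5$, two disjoint pairs of angles cannot both violate this. So at most two triples fail, and if two fail they are consecutive. We obtain a chain of $k-2$ independent mixed circuits, which span the relations among the $k$ values.

In the solid case choose a basis $B$ of values in $K$. For any value $p$, choose $k$ in the interior of $Cone(B)$, not parallel to $p$, and so long that $k'=k+p\in Cone(B)$. The equation $p+k=k'$ is a mixed circuit. Each of $k,k'$ lies on a ray of $B$ or is expressed in $B$ by a mixed circuit. Modulo mixed circuits every relation is therefore supported by $B$, and so is zero. □

## 4. Splitting off a subspace

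In Sections 4, 5 and 6, $A$ is closed and Radon-closed.

Let $L$ be a subspace, and project the rows outside $L$ orthogonally onto $L^\perp$. We say that $L$ *splits* $A$ if every mixed circuit among the projections is also a relation among the rows themselves. Distinct rows then have projections on distinct rays. We denote the system of normalized projections by $A/L$, and identify its combinations with combinations of $A\setminus L$.

If $L$ does not split $A$, there is a mixed circuit $q$ modulo $L$ with $v=\pi(q)\in L\setminus\{0\}$. Let $k,k'\in Ray(A)\cap L$ satisfy $k'-k=v$, and suppose that they are independent or that one of them is zero. Then $q+[k]-[k']$ is a circuit. Indeed, any relation on its support equals a multiple of $q$ outside $L$, and this multiple determines the other coefficients. Therefore
$$\pi(q^+)+k=\pi(q^-)+k'\in Ray(A).\tag{3}$$
Each side of $q$ is non-empty and independent modulo $L$.

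**Lemma 5.** *If $L$ splits $A$, then $A/L$ is closed and Radon-closed.*

**Proof.** A mixed circuit of $A/L$ is a mixed circuit of $A$, so $A/L$ is Radon-closed.

Let the normalized projections of rows $a_1,a_2,\dots$ tend to $u$. We may assume that they all have positive inner product with $u$. Then all circuits among them are mixed, so the projection is injective on the span of the $a_i$. Its inverse is linear and hence continuous. Thus $u$ is the projection of a limit of positive multiples of the $a_i$, and this limit lies in $Ray(A)$. □

**Lemma 6.** *Suppose $L$ splits $A$ and $A/L$ has a block decomposition. Then there are finitely many blocks of $A$ and a core $G$ with values in $L$ such that:*

(i) *these blocks and $G$ have disjoint sets of members, and their relations span all relations of $A$;*

(ii) *the single bundles of $G$ are the rows in $L$;*

(iii) *every mixed circuit among the values of $G$ has its Radon vector in $Ray(A)$.*

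*If $L$ is a plane spanned by rows, then $A$ has a block decomposition.*

**Proof.** A simple block of $A/L$ with a head is a mixed circuit, so it is a simple block of $A$. By Lemma 4b, the values of a planar or solid block satisfy the same linear relations before and after projection. So it is a block of $A$ of the same kind.

Let $\sigma$ be a simple block of $A/L$ without a head. Then $\pi(\sigma)\in L$. If $\pi(\sigma)\in Ray(A)$, then $\sigma-[\pi(\sigma)]$ is a simple block of $A$ with the same tail. Otherwise we put $\sigma$ into $G$ as a compound bundle. We also put all rows in $L$ into $G$.

The restriction of a relation of $A$ to $A\setminus L$ is a relation of $A/L$. After subtracting relations of the blocks just obtained, only a combination of the bundles of $G$ remains. This proves (i).

By Lemma 4a, applied to $A/L$, any relation of $A$ supported by the members of $G$ is a combination of its bundles. Hence circuits among the values of $G$ expand to circuits of $A$, which proves (iii). Compound values lie outside $Ray(A)$. So by (iii) no two of them lie on one ray, and none lies in the cone of the other values. In particular $G$ is a core.

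Let $L$ be a plane spanned by rows. If $G$ has at least five bundles, it is a planar block. If it has at most three, there is at most one circuit among the values, and up to sign it has at most one negative coefficient. If it has four values $v_1,\dots,v_4$ in cyclic order, then each of the pairs $\{v_1,v_3\}$, $\{v_2,v_4\}$ is antipodal or has a third value in its cone. This gives two independent circuits with these pairs as positive sides.

In the last two cases a value with negative coefficient lies in the cone of the others, so its bundle is single. The expansions are therefore simple blocks with disjoint tails, and they can replace $G$. □

## 5. The case of a solid subspace

Call a subspace $L$ *solid* if $\dim L\ge3$ and $Ray(A)\cap L$ has interior points in $L$.

**Lemma 7.** *A maximal solid subspace $L$ splits $A$. Every core $G$ in $L$ with properties (ii) and (iii) of Lemma 6 is a solid block.*

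**Proof.** Let $O$ be the interior of $Ray(A)\cap L$ in $L$. Suppose $L$ does not split $A$, and take $q$ and $v$ as in Section 4. The pairs $(k,t)$ with $t>0$, $k\in O\setminus\mathbb Rv$ and $k+tv\in O$ form a non-empty open set. For each such pair, (3) applied to $tq$ gives $t\pi(q^+)+k\in Ray(A)$. So $L+\mathbb R\pi(q^+)$ is solid, contrary to maximality.

Next let $k,k'\in O$ be independent. Choose a short vector $e\in L$ outside their span. The equation $k+k'=(k+e)+(k'-e)$ is a mixed circuit, so $k+k'\in Ray(A)$. As $A$ is closed, the open set $O+O$ lies in $Ray(A)$, and hence in $O$. Thus $K=\overline O$ is a convex cone in $Ray(A)$ with interior $O$.

A full-dimensional closed convex set is the intersection of its tangent half-spaces, that is, of its supporting half-spaces at points with a unique supporting hyperplane [11, Theorem 18.8]. Suppose the tangent half-space of $K$ at such a point $k$ misses two values $p,p'$ of $G$. Then $p$ and $p'$ are independent, and $k-\varepsilon p$ and $k-\varepsilon p'$ lie in $O$ for some $\varepsilon>0$. For every $z\in L$ near $k$ and outside the span of $p$ and $p'$, the equation
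$$z=(z-\varepsilon p)+\varepsilon p=(z-\varepsilon p')+\varepsilon p'$$
gives a mixed circuit among the values of $G$. Hence $z\in Ray(A)$ by (iii). Since $A$ is closed we get $k\in O$, a contradiction. □

## 6. The case without solid subspaces

In this section $A$ has no solid subspace. If $B\subseteq A$ is independent, the *carrier* of a vector in $Cone(B)$ is the set of elements of $B$ at which its coordinate is positive.

**Lemma 8.** *Let $B\subseteq A$ be independent. The carriers of two rows in $Cone(B)$ are nested or disjoint.*

**Proof.** We first make an observation that holds for any independent set $B$ of rows. If $y,z\in Ray(A)\cap Cone(B)$ share a positive coordinate, then their coordinatewise maximum lies in $Ray(A)$. To see this, let $I$ and $J$ be the sets of elements of $B$ where $y<z$ and $y>z$. The cones generated by $\{y\}\cup I$ and $\{z\}\cup J$ meet exactly in the ray of $\max(y,z)$. Now apply (1).

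Suppose the carriers of $y$ and $z$ are $U\cup X$ and $X\cup W$, with $U,X,W$ disjoint and non-empty. Scale $z$ so that $z\ge y$ on $X$, with equality somewhere. Let $f_0$ and $f_1$ be the parts of $y$ on $U$ and $X$, and put $f_2=z$. Then $f_0+f_1=y$ and $f_0+f_2=\max(y,z)$ lie in $Ray(A)$.

From now on use coordinates in the independent set $U\cup X\cup\{z\}$, in which $f_0,f_1,f_2$ have disjoint carriers. Put
$$w(t)=f_0+(1-t)f_1+tf_2,\qquad T=\{t\in[0,1]:w(t)\in Ray(A)\}.$$
The set $T$ is closed and contains $0$ and $1$. For $s<t$ in $T$, the observation gives
$$m=f_0+(1-s)f_1+tf_2\in Ray(A).\tag{4}$$
The cones generated by $\{m\}\cup U$ and by $\{w(s),w(t)\}$ meet exactly in the ray of
$$m+(t-s)f_0=(1+t-s)\,w\!\left(\frac{t}{1+t-s}\right).$$
By (1), $T$ contains $t/(1+t-s)$, which lies strictly between $s$ and $t$. Hence $T=[0,1]$. Now (4) shows that the span of $f_0,f_1,f_2$ is solid, a contradiction. □

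We shall use (3) for a plane $L$ as follows. If two rows of $L$ lie strictly on the same side of the line $\mathbb Rv$, they have positive multiples $k,k'$ with $k'-k=v$. Here $k'$ belongs to the row nearer to $v$.

**Lemma 9.** *If $A$ is infinite, some plane spanned by rows splits $A$.*

**Proof.** Let $L$ be a subspace of least dimension $d$ containing infinitely many rows. Then $d\ge2$. Suppose $d\ge3$.

Proper subspaces of $L$ contain finitely many rows. So there is an infinite sequence of rows in $L$ of which any $d$ are independent. By Ramsey's theorem we may assume that all determinants of $d$ terms, taken in order, have the same sign. By Cramer's rule any $d+1$ terms then form a circuit with alternating signs.

Take terms $a_0,\dots,a_{d+1}$, and let $E=\{a_3,a_5,\dots\}$ consist of those with odd index at least three. The circuits omitting $a_0$ and $a_1$ give rows with carriers $E\cup\{a_1\}$ and $E\cup\{a_0\}$. Since $1\le|E|=\lfloor d/2\rfloor\le d-2$, this contradicts Lemma 8.

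Thus $L$ is a plane. Suppose it does not split $A$, and take $q$ and $v$ as in Section 4. Three rows of $L$ lie strictly on the same side of $\mathbb Rv$. Pair the one nearest to $v$ with each of the others, $k_1$ and $k_2$. If $U$ is the positive side of $q$, then (3) gives rows with carriers $U\cup\{k_1\}$ and $U\cup\{k_2\}$. This again contradicts Lemma 8. □

For the rest of this section $A$ is finite. Call a set of rows *free* if it does not contain the tail of a non-zero reducing relation. Single rows are free. An independent minimal non-free set is the carrier of some row.

If a side of a circuit has at least two rows, it is not free: for the positive side, consider $q^+-[\pi(q^+)]$. This has two consequences. Free sets are independent. Also, by conformal decomposition,
$$\text{a relation whose negative side is free lies in } D.\tag{5}$$

The cone $D$ is generated by the finitely many reducing circuits. It is pointed, because the coefficient sum of a non-zero reducing relation is positive by the triangle inequality. It spans the space of relations, by c) of Theorem 2. We call the circuits on its extreme rays *extreme*.

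**Lemma 10.** *Let $r$ be an extreme circuit with tail $S$. Let $Y$ consist of its head, or be empty if it has none. Suppose $F\cup Y$ is free. Then every reducing relation with its tail in $F\cup Y\cup S$ is a multiple of $r$. Hence every subset of $F\cup Y\cup S$ that does not contain $S$ is free.*

**Proof.** Let $q$ be such a relation. For small $\varepsilon>0$, the negative side of $r-\varepsilon q$ lies in $F\cup Y$. So $r-\varepsilon q\in D$ by (5), and extremality makes $q$ a non-negative multiple of $r$. □

**Lemma 11.** *Let an extreme circuit have tail $S$ and head $y$. If the span of $S$ contains a row $g\notin S\cup\{y,-y\}$, then the plane $L$ spanned by $y$ and $g$ splits $A$.*

**Proof.** Let $x\neq y$ be the row in $Cone(\{y,g\})$ nearest to $y$. Then $\{x,y\}$ is free. If $x\notin S$, Lemma 10 would make $\{x,y\}\cup(S\setminus\{s\})$ free for $s\in S$, although this set is dependent. So $x\in S$, and $x$ lies strictly between $y$ and $g$.

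Suppose $L$ does not split $A$, and take $q$ and $v$ as in Section 4. If $x\in\mathbb Rv$, apply (3) with one of $k,k'$ zero. Otherwise $y$ or $g$ lies strictly on the same side of $\mathbb Rv$ as $x$, and we apply (3) to that pair. In either case we obtain a non-empty set $U$ of rows, independent modulo $L$, such that some row has carrier $U\cup\{x\}$.

Choose such a $U$ with the fewest rows in $Cone(U)$. Then $U$ is free. Otherwise $Cone(U)$ would contain a further row $a$. It would then be the union of the cones obtained by exchanging $a$ for an element of its carrier. Each of these contains fewer rows, and a subset of the generators of one of them could replace $U$.

The set $S\setminus\{x\}$ is dependent modulo $L$, so $U\cup\{x\}$ does not contain $S$. Since $U\cup\{x\}$ is not free, Lemma 10 shows that $U\cup\{y\}$ is not free. Hence some row has carrier $U'\cup\{y\}$ with $\emptyset\ne U'\subseteq U$. But $x$ has carrier $\{y,g\}$. This contradicts Lemma 8 for the independent set $U\cup\{y,g\}$. □

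**Lemma 12.** *If no extreme circuit satisfies the hypothesis of Lemma 11, then non-proportional extreme circuits have disjoint tails.*

**Proof.** Let $r,r'$ be non-proportional extreme circuits whose tails $S,T$ meet. The set $S\setminus T$ is a proper subset of $S$, so it is free. Apply Lemma 10 to $r'$ with $F=S\setminus T$. Since the tail of $r$ lies in $F\cup T$, the circuit $r'$ must have a head $z$, and $(S\setminus T)\cup\{z\}$ is not free. By symmetry $r$ has a head $y$.

The set $(S\setminus T)\cup\{z\}$ does not contain $S$, because $z\notin T$. So Lemma 10, applied to $r$ with $F=\{z\}$, shows that $\{y,z\}$ is not free. In particular $z\ne y$ and $z\notin S$.

Choose a minimal non-free set $U\cup\{z\}$ with $\emptyset\ne U\subseteq S\setminus T$. If $U\cup\{y,z\}$ were independent, there would be rows with carriers $U\cup\{z\}$ and $\{y,z\}$, contrary to Lemma 8. As $U\cup\{y\}$ is independent, $z$ lies in its span, and so in the span of $S$. The assumption now forces $z=-y$.

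Then $U\cup\{z\}$ is independent and is the carrier of a row $g\ne\pm y$. In the basis $S$, the row $g$ has negative coordinates on $S\cap T$. So $g$ lies in the span of $S$ but not in $S$, contrary to the assumption. □

**Proof of the 'only if'-part of Theorem 3.** Let $A$ be closed and additive, hence Radon-closed. We use induction on $n$; the empty system is trivial.

If $A$ has a solid subspace, take a maximal one and apply Lemmas 7, 5 and 6 with the induction hypothesis. If it has none and some plane spanned by rows splits $A$, apply Lemmas 5 and 6 with the induction hypothesis. In the remaining case $A$ is finite by Lemma 9. By Lemmas 11 and 12 its extreme circuits, one from each extreme ray, are simple blocks with disjoint tails. They span all relations. □

## 7. The additive hull of a system

Starting from $A$, adjoin the normalized Radon vectors of all mixed circuits, and repeat indefinitely. The union $A^\infty$ is the smallest Radon-closed system containing $A$. By Theorem 2 its closure $A^*$ is the smallest closed additive system containing $A$. We call $A^*$ the *additive hull*.

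**Corollary 13.** *If $A$ is finite, then either $A^\infty$ is finite or $A^*$ has a solid subspace.*

**Proof.** Suppose $A^*$ has no solid subspace, and take a block decomposition of it. Keep the rows of $A$ and the tails and heads of the simple blocks. In each planar block keep all bundles that contain one of these rows, and at least five bundles in total. By (2), the relations among the kept rows are spanned by the simple blocks and the reduced planar blocks. So the kept rows form a finite additive system containing $A$. □

For a large class of systems the hull is explicit. Let $K(A)$ be the intersection of all half-spaces that miss at most one row of $A$, or $\mathbb R^n$ if there are none. It consists of the vectors of half-space depth at least two.

Call $A$ *irreducible* if it is not contained in the union of two complementary proper subspaces, and still spans $\mathbb R^n$ after any two rows are deleted. A *cycle* is a system of $2n$ rows $p_i,w_i$ spanning $\mathbb R^n$ in which $p_{i+1}$ is a positive combination of $p_i$ and $w_i$, with indices modulo $n$. A cycle has a decomposition into $n$ simple blocks, so it is additive.

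**Theorem 14.** *Let $n\ge3$, and let $A$ be a closed irreducible system that is not a cycle. Then $K(A)$ has interior points and*
$$Ray(A^*)=Ray(A)\cup K(A).$$
*In particular, $A$ is additive if and only if $K(A)\subseteq Ray(A)$.*

**Proof.** Let $A_1$ be the closed system with $Ray(A_1)=Ray(A)\cup K(A)$. A half-space that misses at most one row of $A$ misses at most one row of $A_1$. It therefore contains all Radon vectors of $A_1$. So $A_1$ is Radon-closed, and $A^*\subseteq A_1$.

Take a block decomposition of $A^*$, and write the relations $q$ of $A$ in the form (2). By Lemma 4a the $t_i$ are linear functions of $q$. For distinct rows $a,a'\in A$, the functions $q_a$ and $q_{a'}$ are linearly independent, because the other rows span $\mathbb R^n$. For a row $a\in A^*\setminus A$ the function $q_a$ is zero.

Let $I$ be the set of simple blocks for which $t_i$ is not identically zero, and let $Y$ be the set of their heads. If $s\notin Y$ lies in the tail of a block $i\in I$, then $q_s$ is a non-zero multiple of $t_i$, so $s\in A$. Hence each such tail has at most one row outside $Y$. Since $|Y|\le|I|$, counting shows that each of these tails consists of one row in $Y$ and one row outside $Y$. It also shows that the blocks in $I$ have distinct heads, all lying in these tails. So $I$ falls into disjoint cyclic chains.

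In particular, no row of $Y$ is a member of a planar or solid block. The functions $q_s$ for the rows of a compound bundle are then proportional, so they all vanish.

Every relation of $A$ is thus a sum of relations with disjoint supports, each lying in one cyclic chain or among the single bundles of one planar or solid block. Every row of $A$ occurs in some relation. The spans of the corresponding parts of $A$ therefore form a direct sum, and by irreducibility there is only one part.

Suppose this part is a chain with tails $\{p_i,w_i\}$ and heads $p_{i+1}$. Then all $w_i$ lie in $A$, so the $t_i$ are pairwise independent. Each function $q_{p_i}$ is a combination of $t_i$ and $t_{i-1}$ with non-zero coefficients, so $p_i\in A$ as well. The relations of $A$ are then spanned by the blocks of the chain, so the chain has length $n$ and $A$ is a cycle. This was excluded.

So the rows of $A$ are single bundles of one planar or solid block. They span $\mathbb R^n$ and $n\ge3$, so the block is solid. Its cone $K$ is an intersection of half-spaces that miss at most one row of $A$. Hence $K(A)\subseteq K\subseteq Ray(A^*)$, and $A^*=A_1$.

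Finally, $K$ is the closure of its interior. A half-space that misses at most one row of $A_1$ must therefore contain $K$. So $K(A)=K$, which has interior points. □

Consider the example of the Introduction, with rows $(2,1,1)$, $(1,2,1)$ and $-e^1,-e^2,-e^3$. It is irreducible, and
$$K(A)=\{u:\ u_1\ge u_3,\ u_2\ge u_3,\ 3u_3\ge u_1+u_2\}.$$
This cone is generated by $(2,1,1)$, $(1,2,1)$ and $(1,1,1)$. Adding the constraint that Derks found is thus only a first step. A closed additive system containing the example must contain every direction of this cone.

Now let $X$ be a finite set of at least $d+3$ points in general position in $\mathbb R^d$, $d\ge2$. The rows $(1,x)$, $x\in X$, form an irreducible system, which is not a cycle because any three rows are independent. Radon vectors correspond to the points of minimal Radon partitions. The cone $K(A)$ is the cone over the region of Tukey depth at least two. So Theorem 14 gives the density statement of the Introduction.

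## 8. Families of convex sets and systems with positive rows

**Theorem 15.** *Let $\mathcal F$ be a family of non-empty compact convex sets in $\mathbb R^n$, at least one of which has interior points. The following are equivalent:*

a) *$\mathcal F$ is closed under translations, positive dilations, sums, non-empty intersections of two members, and Hausdorff limits;*

b) *$\mathcal F$ is the family of non-empty regions $P(b)$ of a closed, positively spanning system that has a block decomposition.*

**Proof.** Write $h_Q$ for the support function of $Q$. Assume b). Each member $Q$ equals $P(h_Q)$, and $h_Q$ is sharp. So $\mathcal F$ is closed under sums by Theorem 3, and only limits need further proof. If members $Q_j$ tend to $Q$, then $h_Q\le h_{Q_j}+\delta_j$ on unit vectors, with $\delta_j\to0$ and $\delta_j>0$. The constant function $1$ is sharp, so
$$Q\subseteq P(h_Q)\subseteq Q_j+\delta_jP(1).$$
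The right side tends to $Q$. Hence $Q=P(h_Q)$.

Assume a). Let $A_0$ be the set of outer unit normals of the tangent half-spaces of full-dimensional members, and put $A=\overline{A_0}$. Full-dimensional members are regions of $A$ by [11, Theorem 18.8]. Any member $Q$ is the intersection of the members $Q+\varepsilon Q_0$, where $Q_0\in\mathcal F$ has the origin in its interior. So $Q$ is a region too. In particular $A$ positively spans $\mathbb R^n$.

Conversely, let $Q$ be a non-empty region and $x\notin Q$. Some $a\in A_0$ satisfies $h_Q(a)<a\cdot x$. Take a member with a tangent hyperplane of normal $a$. Translate it so that this hyperplane strictly separates $Q$ from $x$, and dilate it about the point of tangency. For a large factor it contains $Q$ and still excludes $x$. Thus $Q$ is an intersection of members, hence a limit of finite intersections, and $Q\in\mathcal F$.

For sharp $b,c$, the set $P(b)+P(c)$ is therefore a region. Its support function equals $b+c$ on $A$, so it is $P(b+c)$. Now apply Theorem 3. □

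We return to the setting of Derks. Let $A$ be a non-empty closed system whose rows have only positive coordinates, and consider the regions
$$\{x\ge0:\ a\cdot x\le b_a,\ a\in A\},$$
with sharpness required for the rows of $A$.

Two proportional columns can be merged into one variable without affecting additivity. Indeed, a splitting of the merged variable can be shared proportionally between the original ones. So we assume that no two columns are proportional. As in [5], a set is *minimum-closed* if it contains the coordinatewise minimum of any two of its elements.

**Theorem 16.** *Under these assumptions, the regions add for all sharp right-hand sides if and only if one of the following holds:*

a) *$n\le2$;*

b) *up to scaling rows and columns and permuting columns, $A$ consists of the $n$ rows $(\theta,\dots,\theta,1,\dots,1)$ with $0,1,\dots,n-1$ entries equal to $\theta$, for some $0<\theta<1$;*

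c) *$Ray(A)$ is a minimum-closed convex cone.*

**Proof.** Put $\tilde A=A\cup\{-e^1,\dots,-e^n\}$. A sharp $b$ is non-negative, so its region contains the origin, and its extension by zeros is sharp for $\tilde A$. Every sharp right-hand side of $\tilde A$ arises in this way after a translation. So the question is whether $\tilde A$ is additive.

In case a) every mixed circuit has a side with one row, so $\tilde A$ is Radon-closed. In case b) $\tilde A$ is a cycle. In case c) a Radon vector has the form $k-\xi=k'-\xi'$, where $k,k'\in Ray(A)$ and $\xi,\xi'\ge0$ have disjoint supports. It equals $\min(k,k')$, which lies in $Ray(A)$.

Conversely, let $\tilde A$ be additive and $n\ge3$. Any row of $A$ forms a spanning circuit with the $-e^k$. As no two columns are proportional, $\tilde A$ still spans after two rows are deleted. So $\tilde A$ is irreducible.

Suppose $\tilde A$ is a cycle. No $-e^k$ is a positive combination of other rows, so we may number the coordinates such that $w_i=-e^i$. Up to scaling, $p_{i+1}$ then arises from $p_i$ by multiplying coordinate $i$ by a factor in $(0,1)$. The cycle closes only if all these factors are equal. This is b).

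Otherwise, by Theorem 14, $K=K(\tilde A)$ has interior points and lies in $Ray(\tilde A)$, hence in $Ray(A)$. Let $\{u:f\cdot u\ge0\}$ be one of the half-spaces defining $K$. It contains a positive vector, so $f$ has a positive coefficient, and the half-space misses some $-e^k$. It misses no other row. So it contains $A$, and $f$ has exactly one positive coefficient. Such a half-space is minimum-closed. Hence $Ray(A)=K$, and c) holds. □

## 9. Summary

A closed system of linear inequalities is additive exactly when its relations are spanned by finitely many simple, planar and solid blocks with disjoint sets of members. The positively spanning systems of this kind describe all closed families of compact convex sets that have a full-dimensional member and are stable under positive homotheties, sums and non-empty intersections.

The additive hull of a finite system is finite or contains a convex cone of dimension at least three. For a closed irreducible system with $n\ge3$ that is not a cycle, the hull consists of the given rows and the directions of the cone $K(A)$. We have not given a formula for the hull of a reducible system.

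For closed sets of positive rows with $x\ge0$ and no proportional columns, the decomposition method is exact in three cases only: at most two variables, one family of square matrices, and rows that fill a minimum-closed convex cone.
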